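# A Sample Threshold for Tabular Epistemic Bellman Operators with Unknown Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic Bellman Operators describe algorithms that alternate posterior inference with target updates. They are known to converge on every finite data set when the posterior is a Bellman update plus noise that is independent of the targets. We determine how much of this guarantee survives when the noise variance is also inferred, in the tabular Gaussian model with a conjugate prior and one variance per state-action pair.

For $K\ge2$ actions and discount factor $\gamma$, let $\Lambda=\log K/\log(1/\gamma)$. Suppose that every pair has at least $n\geq4$ observations and that the prior is vague. If $n>\Lambda+2$, the Q-learning version of the operator converges on every data set. If $n<\Lambda+1$, there is a data set with zero rewards on which it has no fixed point and its samples grow exponentially. The threshold holds for the whole conjugate family, shifted by the degrees of freedom of the prior. For policy evaluation with the vague prior, four observations per pair suffice at every discount factor, and three do not.

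## 1 Introduction

Many uncertainty-aware reinforcement learning algorithms infer a posterior over Q-values from bootstrapped targets, and then draw the next targets from that posterior. Van der Vaart, Spaan and Yorke-Smith [1] formalized this loop as the Epistemic Bellman Operator (EBO). They proved that it is a contraction whenever the posterior is a contracting update plus independent noise. An attractive feature of their theorem is that it asks nothing of the amount of data.

Independent noise arises from a Gaussian likelihood with a known variance. That variance is rarely known: temporal difference errors vary greatly between environments, and their scale is usually tuned by hand [2]. The standard Bayesian response is to infer it with a conjugate prior, a model that has been used in reinforcement learning since Bayesian Q-learning [3, 4].

Inferring the variance creates a feedback loop. Widely spread targets give a wide posterior, and samples from a wide posterior give widely spread targets. We show that discounting does not always control this loop, even with exact inference and without function approximation. We also find how much data is needed to control it.

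Our contributions, all for tabular models with one variance per pair, are the following.

- We prove a contraction theorem for the exact unknown-variance posterior. If every pair has at least $\nu\ge3$ posterior degrees of freedom, the Lipschitz constant in a suitable Wasserstein metric is at most $\gamma K^{1/(\nu-1)}$ for control and $\gamma$ for policy evaluation.
- We prove that the exponent $1/(\nu-1)$ cannot be lowered below $1/\nu$. If $\gamma K^{1/\nu}>1$, there is a control problem without any fixed point. The worst-case data requirement, about $\log K/(1-\gamma)$ observations per pair for $\gamma$ near one, thus lies between two bounds that differ by one.
- For policy evaluation with a vague prior, we prove that exactly four observations per pair are needed to guarantee convergence for all discount factors.
- For a range of priors, we show that a requirement of order $1/(1-\gamma)$ already appears with a single state, and remains under a Gaussian approximation of the posterior.

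## 2 Background

### 2.1 Markov Decision Processes

We consider a Markov Decision Process (MDP) with a finite state space $\mathcal S$, an action space $\mathcal A$ of size $K$, and discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ for elements of $\mathcal X=\mathcal S\times\mathcal A$. For $Q\in\mathbb R^{\mathcal X}$, let

$$V_Q(s)=\max_aQ(s,a)\quad\text{(control)},\qquad V_Q(s)=\sum_a\pi(a|s)Q(s,a)\quad\text{(policy evaluation)}.$$

A transition may end the episode, in which case its successor has value zero.

A fixed data set $\mathcal D$ contains $n_x$ observations $(r_{x,i},s_{x,i})$ of the reward and successor of each pair $x$. Target values $Q'$ turn these into regression targets

$$y_{x,i}=r_{x,i}+\gamma V_{Q'}(s_{x,i}),\qquad i=1,\dots,n_x.$$

### 2.2 Epistemic Bellman Operators

The EBO of a conditional posterior $p(Q|\mathcal D,Q')$ sends a distribution $P$ on $\mathbb R^{\mathcal X}$ to

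$$\mathcal BP=\int p(\,\cdot\,|\mathcal D,Q')\,dP(Q').$$

Thus $\mathcal B^kP$ is the law of $Q_k$ in the Markov chain $Q_0\sim P$, $Q_{k+1}\sim p(\cdot|\mathcal D,Q_k)$.

Let $W_p$ be the Wasserstein distance for the norm $\|\cdot\|_\infty$. Theorem 4.2 of [1] states that $\mathcal B$ is a $W_p$-contraction if the posterior is the law of $B_{\mathcal D}(Q')+\epsilon_{\mathcal D}$, where $B_{\mathcal D}$ is a contraction and $\epsilon_{\mathcal D}$ is independent of $Q'$.

### 2.3 Bayesian Value Learning with Unknown Variance

We model the targets of pair $x$ as independent draws from $\mathcal N(Q(x),\sigma_x^2)$. The parameters $(Q(x),\sigma_x)$ have independent conjugate priors

$$p(q,\sigma)\propto\sigma^{-(\nu_0+2)}\exp\left(-\frac{b+\lambda q^2}{2\sigma^2}\right),\qquad b>0,\quad\lambda\ge0,\quad\nu_0\ge-1.\tag{1}$$

For $\lambda,\nu_0>0$ this is the proper normal-inverse-gamma prior. A nonzero prior mean can be absorbed into the rewards. We call the case $\lambda=0$, $\nu_0=-1$ the *vague prior*. It is the usual noninformative prior $dq\,d\sigma/\sigma$, regularized near $\sigma=0$ by an arbitrarily small $b$. None of our thresholds depends on $b$.

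Let $\nu_x=n_x+\nu_0$. We always assume $\nu_x>0$ and $n_x+\lambda>0$, so that the posterior exists. Integrating out $\sigma_x$ leaves a density proportional to $(b+\lambda q^2+\sum_i(y_{x,i}-q)^2)^{-(\nu_x+1)/2}$.

Let $U_\nu$ denote a variable with density proportional to $(1+u^2)^{-(\nu+1)/2}$, that is, a Student $t_\nu$ variable divided by $\sqrt\nu$. Completing the square shows that the posterior of $Q(x)$ is the law of

$$m_x+\tau_xU_{\nu_x},\qquad m_x=\frac{\sum_iy_{x,i}}{n_x+\lambda},\qquad\tau_x^2=\frac{b+\sum_iy_{x,i}^2}{n_x+\lambda}-m_x^2.\tag{2}$$

## 3 Problem Statement

With a known variance, the posterior has the same center $m_x$ and a constant width, so the theorem of [1] applies to every data set. In Equation 2 the width $\tau_x$ depends on the targets.

To see the effect, suppose that $j$ targets of a pair equal $y$ and the remaining ones are zero. With $c=j/(n_x+\lambda)$, Equation 2 becomes

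$$Q(x)=cy+\sqrt{\frac b{n_x+\lambda}+c(1-c)y^2}\;U_{\nu_x}.\tag{3}$$

If $0<c<1$, the noise is asymptotically proportional to $|y|$. Maximizing over actions can then multiply a value, where independent noise would only add a bias.

We distinguish two outcomes.

- The EBO **converges** if it has a unique fixed point $P^*$ among all distributions, and $\mathcal B^kP\to P^*$ weakly for every $P$.
- The EBO **diverges** if $\liminf_k k^{-1}\log\|Q_k\|_\infty>0$ almost surely, from every starting distribution.

A diverging operator has no fixed point, however heavy its tails, because a stationary sequence cannot tend to infinity. We ask how many observations per pair guarantee convergence.

## 4 Epistemic Bellman Operators with Unknown Variance

**Definition 4.1 (Unknown-variance EBO).** The operator $\mathcal B$ maps $P$ to the law of $(m_x+\tau_xU_{\nu_x})_{x\in\mathcal X}$, where $m_x$ and $\tau_x$ are computed from $Q'\sim P$. The noise variables are independent across pairs and independent of $Q'$.

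All proofs are in Appendix A. Our starting point is that one particular moment of the posterior has a Euclidean form.

**Lemma 4.2 (Moment identity).** *For $\nu>1$ and all $m,\tau\in\mathbb R$,*

$$\mathbb E|m+\tau U_\nu|^{\nu-1}=(m^2+\tau^2)^{(\nu-1)/2}.$$

A change in the targets moves both the center and the width of the posterior. At order $\nu-1$ these movements combine in the same way as a mean and a standard deviation combine into a second moment. Together they are therefore at most the root mean square change in the targets.

Let $\mathcal P_p$ be the set of distributions on $\mathbb R^{\mathcal X}$ with finite $p$-th moments, and define

$$d_p(P,\tilde P)=\inf\ \max_x\left(\mathbb E|Q(x)-\tilde Q(x)|^p\right)^{1/p},$$

where the infimum is over couplings of $Q\sim P$ and $\tilde Q\sim\tilde P$. The gluing lemma gives the triangle inequality, and $d_p\le W_p\le|\mathcal X|^{1/p}d_p$. Hence $d_p$ is a complete metric on $\mathcal P_p$.

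**Theorem 4.3 (Contraction).** *Let $2\le p\le\nu_x-1$ for every observed pair $x$. If some pair is unobserved, assume also that $p<\nu_0$. Set $\rho=\gamma K^{1/p}$ for control and $\rho=\gamma$ for policy evaluation. Then $\mathcal B$ maps $\mathcal P_p$ to itself, and*

$$d_p(\mathcal BP,\mathcal B\tilde P)\le\rho\,d_p(P,\tilde P).$$

*If $\rho<1$, then $\mathcal B$ converges, $P^*\in\mathcal P_p$, and for $P\in\mathcal P_p$,*

$$W_p(\mathcal B^kP,P^*)\le|\mathcal X|^{1/p}\rho^k\,W_p(P,P^*).$$

The factor $K^{1/p}$ comes from bounding a maximum by a sum, and it is almost exactly necessary. An agent has $K^\ell$ action sequences of length $\ell$. The largest of $K^\ell$ independent copies of $U_\nu$ has order $K^{\ell/\nu}$, while reaching it costs a discount of only $\gamma^\ell$. A cycle in the MDP lets this gain compound.

**Theorem 4.4 (Divergence).** *Fix a prior of the form (1), a number of actions $K\ge2$, and an integer $n\ge1$, with $n\ge2$ if $\lambda=0$. Suppose that $\nu=n+\nu_0>0$ and $\gamma K^{1/\nu}>1$. Then there are a finite MDP with $K$ actions and zero rewards, and a data set with at least $n$ observations of every pair, on which the control EBO diverges.*

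*If $\lambda>0$, the MDP is deterministic. If $\lambda=0$, every pair has exactly $n$ observations.*

**Corollary 4.5 (Threshold).** *Let $K\ge2$ and $\Lambda=\log K/\log(1/\gamma)$. Consider control problems with at least $n\ge1$ observations per pair, where $n\geq 2$ if $\lambda=0$.*

1. *If $n+\nu_0>\Lambda+1$ and $n+\nu_0\ge3$, the EBO converges on all of them.*
2. *If $0<n+\nu_0<\Lambda$, the EBO diverges on one of them.*

*Moreover, a proper prior gives convergence on all data sets, including those with unobserved pairs, if $\nu_0>\max(2,\Lambda)$. It does not if $\nu_0<\Lambda-1$.*

For example, take the vague prior with $\gamma=0.99$ and $K=18$, so that $\Lambda\approx287.6$. Then 290 observations per pair always suffice and 288 do not.

Policy evaluation has no maximization, and its data requirement stays bounded as $\gamma\to1$. For the vague prior we determine it exactly.

**Theorem 4.6 (Policy evaluation).** *Use the vague prior.*

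1. *If every pair has at least four observations, the policy evaluation EBO converges for every policy and every $\gamma<1$.*
2. *There is a $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, the EBO diverges on some finite problem with one action, zero rewards and exactly three observations per state.*

## 5 A Single State and Gaussian Approximations

The construction for Theorem 4.4 uses a large MDP and the polynomial tails of the posterior. Neither is needed for a data requirement of order $1/(1-\gamma)$.

The Laplace approximation of the marginal posterior (2) is $\mathcal N(m_x,\tau_x^2/(\nu_x+1))$. We call the resulting operator the *Laplace EBO*. Let $e_K$ be the expected maximum of $K$ independent standard normal variables.

**Theorem 5.1 (One state).** *Fix $K\ge2$, a prior with $0<\lambda<e_K^2$, and $0<t<\sqrt\lambda\,e_K-\lambda$. Consider the MDP with one state, $K$ self-loop actions and zero rewards, with $n$ observations per action. There is an $n_0$, independent of $\gamma$, such that in control both the exact and the Laplace EBO diverge whenever*

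$$n_0\le n\le\frac t{\log(1/\gamma)}.$$

*Conversely, the Laplace EBO converges on every control problem with at least $n\ge1$ observations per pair if $n+\nu_0>\max(0,\Lambda-2)$.*

Since $e_4>1$, the choice $\lambda=1$ is covered for all $K\ge4$. For large $K$, the choice $\lambda=e_K^2/4$ allows $t$ up to $e_K^2/4\sim\frac12\log K$. In that regime one state already accounts for half of the worst-case threshold.

## 6 Related work

The closest work is [1], which introduced the operator and proved contraction by giving two copies of the chain the same noise. We use the same coupling, but our posterior falls outside the independence assumption of that theorem. The same authors later studied misspecified likelihoods empirically [2].

Dearden et al. [3] introduced normal-gamma beliefs into Q-learning, and Gimelfarb et al. [4] also use this model. Those algorithms update their beliefs incrementally, so our examples do not contradict their analyses. Fellows et al. [5] study posteriors over Bellman operators and their behavior as data accumulates. Lin et al. [6, Appendix D.4] show that rebuilding a posterior over models from the current critic can produce several fixed points, but do not establish divergence. We know of no earlier sample threshold for the existence of an EBO fixed point.

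Several related instabilities are known. Function approximation can cause divergence [7], and maximizing over noisy values causes overestimation [8]. Exploration bonuses based on empirical variances need careful design to keep the Bellman update monotone [9]. Our examples are tabular and contain no bonus.

Lipschitz dependence of posteriors on their inputs has been studied in general by Sprungk [10] and by Dolera and Mainini [11]. Iteration at discount factors near one needs a constant of one, which Lemma 4.2 supplies for this model.

Our tools have classical origins. Lemma 4.2 is a form of the rotation argument that embeds the Euclidean plane isometrically in $L^p$. The metric $d_p$ is a joint-law analogue of the maximal Wasserstein metric of distributional RL [12]. Bounding a maximum by a sum of powers is standard in the contraction method [13]. Growth governed by the expected logarithm of a random multiplier is familiar from random difference equations [14]. Theorem 4.6 uses the Hammersley–Kingman–Biggins theorem on branching random walks [15, 16].

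## 7 Conclusion

The finite-data guarantee for Epistemic Bellman Operators does not extend unconditionally to an inferred noise variance. In the tabular conjugate model, control needs about $\log K/(1-\gamma)$ degrees of freedom per pair in the worst case, supplied by the data or by the prior. Policy evaluation with the vague prior needs four observations per pair.

We leave open the window $\Lambda\le n+\nu_0\le\Lambda+1$, and our contraction theorem does not cover fewer than three degrees of freedom. For $\lambda>0$ the sharp lower bound uses unequal counts, so evenly sampled data may have a smaller threshold. Variances shared between pairs and function approximation are also outside the scope of our results.

## A Proofs

### A.1 Contraction

*Proof of Lemma 4.2.* Put $p=\nu-1$ and write $U_\nu=\cot\phi$ with $\phi\in(0,\pi)$. The density of $\phi$ is proportional to $\sin^p\phi$. For a suitable angle $\phi_0$,

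$$m+\tau\cot\phi=\sqrt{m^2+\tau^2}\,\frac{\sin(\phi+\phi_0)}{\sin\phi}.$$

Therefore

$$\mathbb E|m+\tau U_\nu|^p=(m^2+\tau^2)^{p/2}\,\frac{\int_0^\pi|\sin(\phi+\phi_0)|^p\,d\phi}{\int_0^\pi\sin^p\phi\,d\phi}.$$

The ratio is one because $|\sin|$ has period $\pi$. □

*Proof of Theorem 4.3.* Both $|m_x|$ and $\tau_x$ grow at most linearly in $\|Q'\|_\infty$, and $p<\nu_x$ for all $x$. Thus $\mathcal B$ preserves $\mathcal P_p$.

Take any coupling of $Q'\sim P$ and $\tilde Q'\sim\tilde P$, and update both with the same noise variables to obtain $Q$ and $\tilde Q$. Write $\Delta$ for differences between the two copies. An unobserved pair has $\Delta Q(x)=0$.

Fix an observed pair and drop its index. By Equation 2, $\tau$ is the Euclidean norm of

$$(n+\lambda)^{-1/2}\left(\sqrt b,\ \sqrt\lambda\,m,\ y_1-m,\ \dots,\ y_n-m\right).$$

The reverse triangle inequality and $\sum_i\Delta y_i=(n+\lambda)\Delta m$ give

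$$(\Delta\tau)^2\le\frac{\lambda(\Delta m)^2+\sum_i(\Delta y_i-\Delta m)^2}{n+\lambda}=\frac{\sum_i(\Delta y_i)^2}{n+\lambda}-(\Delta m)^2.\tag{4}$$

Since $p\le\nu-1$, monotonicity of $L^p$ norms and Lemma 4.2 yield

$$\mathbb E\left[|\Delta Q(x)|^p\mid Q',\tilde Q'\right]\le\left((\Delta m)^2+(\Delta\tau)^2\right)^{p/2}.\tag{5}$$

By Equation 4 and Jensen's inequality, which applies because $p\ge2$, the right side is at most $n^{-1}\sum_i|\Delta y_i|^p$.

A terminal transition has $\Delta y_i=0$. For any other transition,

$$|\Delta y_i|^p\le\gamma^p\sum_a|\Delta Q'(s_i,a)|^p\qquad\text{or}\qquad|\Delta y_i|^p\le\gamma^p\sum_a\pi(a|s_i)|\Delta Q'(s_i,a)|^p,$$

in control and policy evaluation respectively. Taking expectations,

$$\max_x\mathbb E|\Delta Q(x)|^p\le\rho^p\max_x\mathbb E|\Delta Q'(x)|^p.$$

The infimum over couplings gives the Lipschitz bound.

If $\rho<1$, Banach's theorem gives a fixed point $P^*\in\mathcal P_p$, and comparing $d_p$ with $W_p$ gives the stated rate. In particular, $\mathcal B^k\delta_Q\to P^*$ weakly for every $Q$. By dominated convergence, $\mathcal B^kP\to P^*$ weakly for every distribution $P$. This also rules out any other fixed point. □

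### A.2 Tools for Divergence

**Lemma A.1.** *Let $U$ have a bounded symmetric density that is nonincreasing on $[0,\infty)$.*

*(a) If $m\ne0$, then $\mathbb E|m+\tau U|^{-1/2}\le2|m|^{-1/2}$ for every $\tau$.*

*(b) There is a constant $C_U$ with $\mathbb E|m+\tau U|^{-1/2}\le C_U(m^2+\tau^2)^{-1/4}$ for all $(m,\tau)\neq(0,0)$.*

*(c) If $Z$ is any random variable with $\mathbb E|Z|^{-1/2}\le C$, and $F$ is an event of probability $\delta>0$, then $\mathbb E[\mathbf 1_F\log|Z|]\ge-2\delta\log(C/\delta)$.*

*Proof.* For (a), assume without loss of generality that $m,\tau>0$, and let $0<\varepsilon<1$. The interval $[(1-\varepsilon)m,(1+\varepsilon)m]$ is the rightmost fraction $2\varepsilon/(1+\varepsilon)$ of $[0,(1+\varepsilon)m]$. The latter has probability at most $1/2$ under the law of $-\tau U$, whose density is nonincreasing there. Thus $\mathbb P(|m+\tau U|\le\varepsilon m)\le\varepsilon$. So $|m+\tau U|/m$ stochastically dominates a uniform variable on $(0,1)$, which gives (a).

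For (b), use (a) when $|m|\ge|\tau|$. Otherwise use $\sup_z\mathbb E|z+U|^{-1/2}<\infty$, which holds because the density is bounded.

Part (c) is Jensen's inequality conditional on $F$, together with $\mathbb E[|Z|^{-1/2}\mid F]\le C/\delta$. □

**Lemma A.2 (Escape).** *Let $(X_j)$ be a Markov chain on $\mathbb R$, with law $\mathbb P_z$ when started at $z$. Assume:*

*(i) $\inf_z\mathbb P_z(|X_1|>M)>0$ for every $M$.*

*(ii) $\sup_{z\ne0}\mathbb E_z|X_1/z|^{-1/2}<\infty$.*

*(iii) As $z\to\pm\infty$, the variable $X_1/|z|$ converges in law to $Z_\pm$, and for some $h\in\mathbb R$,*

$$\mathbb E\log|Z_+|+h\,\mathbb P(Z_+<0)>0,\qquad\mathbb E\log|Z_-|-h\,\mathbb P(Z_->0)>0.\tag{6}$$

*Then $\liminf_jj^{-1}\log|X_j|>0$ almost surely from every start.*

*Proof.* Let $f(z)=|z|$ for $z\ge0$ and $f(z)=e^h|z|$ for $z<0$. The ratios $R_z=f(X_1)/f(z)$ converge in law to $R_\pm=f(Z_\pm)/f(\pm1)$. By (ii) and Fatou's lemma, $\mathbb ER_\pm^{-1/2}<\infty$. In particular $Z_\pm\ne0$ almost surely, and Equation 6 says that $\mathbb E\log R_\pm>0$.

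As $\theta\downarrow0$, the quantity $(R_\pm^{-\theta}-1)/\theta$ decreases to $-\log R_\pm$. By monotone convergence we can fix $\theta\in(0,1/2)$ with $\mathbb ER_\pm^{-\theta}<1$. By (ii), the variables $R_z^{-\theta}$ are uniformly integrable. Hence there are $\kappa<1$ and $M_0>0$ such that

$$\mathbb E_zf(X_1)^{-\theta}\le\kappa f(z)^{-\theta}\qquad\text{whenever }f(z)\ge M_0.$$

Let $T$ be the first time that $f(X_j)<M_0$. Then $\kappa^{-(j\wedge T)}f(X_{j\wedge T})^{-\theta}$ is a nonnegative supermartingale. It follows that $\mathbb P_z(T<\infty)\le(M_0/f(z))^\theta$, which is at most $1/2$ for large $|z|$. The supermartingale is almost surely bounded, so the event

$$G=\{\liminf_jj^{-1}\log|X_j|>0\}$$

holds almost surely on $\{T=\infty\}$.

The event $G$ is shift invariant, so (i) gives $\inf_z\mathbb P_z(G)>0$. By Lévy's zero-one law, $\mathbb P_{X_j}(G)\to\mathbf 1_G$ almost surely. Hence $\mathbf 1_G=1$ almost surely. □

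**Layered examples.** All our examples have zero rewards and states arranged in layers $0,\dots,\ell-1$. Layer $0$ consists of one state, the root. Every observed transition either terminates or leads to the next layer, with the last layer leading to the root. Values are maxima over actions, which includes the case of one action.

For each $k\in\{0,\dots,\ell-1\}$, the root values $X_j=V_{Q_{k+j\ell}}(\mathrm{root})$ form a Markov chain. One step applies Equation 2 with fresh noise to the layers $\ell-1,\dots,0$ in turn. These $\ell$ chains have the same kernel, so the EBO diverges if that kernel satisfies Lemma A.2. Two parts of the verification are common to all examples.

*Condition (i).* Condition on the targets of the root. All widths are at least a constant $\tau_{\min}>0$, because $\tau_x^2\ge b/(n_x+\lambda)$. Let $\delta_0>0$ be the smallest value of $\mathbb P(U>M/\tau_{\min})$ among the noise variables at the root. If some action has $m_x\ge0$, then $X_1>M$ with probability at least $\delta_0$. Otherwise $X_1<-M$ with probability at least $\delta_0^K$.

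*The limit in (iii).* For fixed noise, write one step as $X_1=F_b(z)$. Equation 2 gives $F_b(z)/|z|=F_{b/z^2}(\operatorname{sign}z)$, and $F_b$ is continuous in $b\ge0$. Therefore $Z_\pm=F_0(\pm1)$.

It remains to check (ii) and Equation 6 in each example.

### A.3 Divergence in Control

*Proof of Theorem 4.4.* The states are the words of length at most $\ell-1$ over $\mathcal A$, with the empty word as root. Outside the last layer, each action appends its letter. These *internal* pairs have $N\ge n$ observations each. The $K^\ell$ *final* pairs, in the last layer, have $n$ observations each.

- If $\lambda>0$, final pairs always lead to the root. Put $c=n/(n+\lambda)$.
- If $\lambda=0$, final pairs lead to the root with probability $1/n$ and otherwise terminate. Exactly one observation of each leads to the root. Put $c=1/n$ and $N=n$.

Every update has the form of Equation 3. Its coefficient is $c\in(0,1)$ for final pairs and $c_N=N/(N+\lambda)$ for internal pairs. Both are at least $1/(n+\lambda)$.

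*Negative moments.* We have $|\max_aq_a|^{-1/2}\le\sum_a|q_a|^{-1/2}$. Applying Lemma A.1(a) once per layer gives

$$\mathbb E|F_b(z)/z|^{-1/2}\le C^\ell,\qquad C=2K\sqrt{(n+\lambda)/\gamma},\tag{7}$$

for all $b\ge0$, $z\ne0$ and $N\ge n$. This proves (ii), and also $\mathbb E|Z_\pm|^{-1/2}\le C^\ell$.

*Growth.* Let $M_\pm$ be the maximum of $K^\ell$ independent copies of $\pm c+\sqrt{c(1-c)}\,U_\nu$. If $\lambda=0$, internal updates with $b=0$ are noiseless, so $Z_\pm=\gamma^\ell M_\pm$. If $\lambda>0$, then $c_N\to1$ and $U_{N+\nu_0}\to0$ in probability as $N\to\infty$. For fixed $\ell$, the variable $Z_\pm$ therefore converges in law to $\gamma^\ell M_\pm$.

Choose $g$ with $1/\gamma<g<K^{1/\nu}$, and put $\eta=\log(\gamma g)>0$. For $u\ge1$, the tail $\mathbb P(U_\nu>u)$ is at least a constant times $u^{-\nu}$. So for some $c'>0$ independent of $\ell$,

$$\mathbb P(M_\pm\le g^\ell)\le\exp\left(-c'(K/g^\nu)^\ell\right),$$

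which tends to zero as $\ell\to\infty$.

We now make three choices in order.

1. Fix $\delta\in(0,1/2)$ with $2\delta\log C\le\eta/4$.
2. Fix $\ell$ with $\mathbb P(M_\pm\le g^\ell)<\delta$ and $\eta\ell/4>2/e$.
3. If $\lambda>0$, fix $N$ so large that $\mathbb P(Z_\pm\le e^{\eta\ell})\le\delta$. If $\lambda=0$, this already holds.

Apply Lemma A.1(c) to the event $\{Z_\pm\le e^{\eta\ell}\}$, using Equation 7 and $u\log(1/u)\le1/e$. This gives

$$\mathbb E\log|Z_\pm|\ge(1-\delta)\eta\ell-2\delta\ell\log C-\frac2e\ge\frac{\eta\ell}4-\frac2e>0.$$

Equation 6 holds with $h=0$. □

*Proof of Corollary 4.5.* The inequality $\gamma K^{1/p}<1$ is equivalent to $p>\Lambda$. Part 1 is Theorem 4.3 with $p=n+\nu_0-1$, and part 2 is Theorem 4.4. For the last two claims, use Theorem 4.3 with $\max(2,\Lambda)<p<\nu_0$, and Theorem 4.4 with $n=1$. □

### A.4 Policy Evaluation

We use the following case of the Hammersley–Kingman–Biggins theorem [15; 16, Chapter 1]. Attach independent copies of a random vector $(w_1,w_2,w_3)$, with almost surely nonzero entries, to the nodes of the infinite ternary tree. Let $W_v$ be the product of the weights on the path to $v$. Put $\varphi(\theta)=(\mathbb E\sum_i|w_i|^\theta)^{1/\theta}$, and suppose that it is finite for some $\theta>0$. Then, almost surely,

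$$\frac1L\log\max_{|v|=L}|W_v|\longrightarrow\chi:=\inf_{\theta>0}\log\varphi(\theta).\tag{8}$$

*Proof of Theorem 4.6.* Part 1 is Theorem 4.3 with $p=2$, since $\nu_x=n_x-1\ge3$.

For part 2, take a ternary tree of depth $L$ with one action. Each internal state has one observed transition to each child. Each leaf has one observed transition to the root and two terminal ones. The transition probabilities are the observed frequencies. Here $\nu=2$, and there are $L+1$ layers.

By Equation 2, $m^2+\tau^2\ge y_i^2/3$ for every target $y_i$. Applying Lemma A.1(b) along one path through the layers proves (ii).

*A linear representation.* Let $g\in\mathbb R^3$ be standard normal with average $\bar g$. Let $R>0$ be independent of $g$, with $R^2$ chi-squared with two degrees of freedom. Define

$$w_i=\frac13+\frac{g_i-\bar g}{\sqrt3\,R},\qquad\text{so that}\quad\sum_iw_i=1.$$

For fixed $y\in\mathbb R^3$ with average $m$,

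$$\sum_iw_iy_i=m+\frac{\langle g,y-m\mathbf 1\rangle}{\sqrt3\,R}\overset d=m+\frac{\|y-m\mathbf 1\|_2}{\sqrt3}\,U_2.$$

This is the update (2) with $b=0$. By induction over the layers,

$$Z_\pm\overset d=\gamma^{L+1}\sum_{|v|=L}W_v\,\xi_v,$$

where the $\xi_v$ are independent copies of $\pm\frac13+\frac{\sqrt2}3U_2$, independent of the weights.

Condition on the weights and on every $\xi_v$ except one at a leaf that maximizes $|W_v|$. Since $\xi_v$ has a bounded density, $\inf_z\mathbb E\log|z+\xi_v|\geq-C_0$ for an absolute constant $C_0$. Therefore

$$\mathbb E\log|Z_\pm|\ge(L+1)\log\gamma+\mathbb E\log\max_{|v|=L}|W_v|-C_0.\tag{9}$$

*The rate $\chi$ is positive.* Each $w_i$ has the law of $\frac13+\frac{\sqrt2}3U_2$. Thus $\varphi(\theta)=3^{1/\theta}\|w_1\|_{L^\theta}$, and Lemma 4.2 gives $\|w_1\|_{L^1}=3^{-1/2}$. There are four ranges.

- For $0<\theta\le1$, we have $\sum_i|w_i|^\theta\ge(\sum_i|w_i|)^\theta$. By Jensen's inequality, $\log\varphi(\theta)\ge\mathbb E\log\sum_i|w_i|$. This is positive, because $\sum_i|w_i|\ge1$ with strict inequality whenever some weight is negative.
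- For $1\le\theta\le3/2$, we have $\varphi(\theta)\ge3^{2/3}\,3^{-1/2}>1$.
- For $3/2\le\theta<2$, we have $\varphi(\theta)\ge\sqrt3\,\|w_1\|_{L^{3/2}}>1$, because $|w_1|$ is not constant.
- For $\theta\ge2$, we have $\varphi(\theta)=\infty$.

Each bound is uniform on its range, so $\chi>0$.

*Conclusion.* Let $v_L$ be the leftmost node at depth $L$. The variables

$$L^{-1}\Big(\log\max_{|v|=L}|W_v|-\log|W_{v_L}|\Big)$$

are nonnegative. Since $\log|w_1|$ is integrable, Equation 8 and the law of large numbers show that they converge almost surely to $\chi-\mathbb E\log|w_1|$. Fatou's lemma gives

$$\liminf_LL^{-1}\,\mathbb E\log\max_{|v|=L}|W_v|\ge\chi.$$

Set $\gamma_0=e^{-\chi}$. For $\gamma>\gamma_0$ and large $L$, the right side of Equation 9 is positive. Equation 6 holds with $h=0$. □

### A.5 A Single State

*Proof of Theorem 5.1.* Let $\nu=n+\nu_0$. Let $U$ be $U_\nu$ for the exact EBO, and a $\mathcal N(0,1/(\nu+1))$ variable for the Laplace EBO. In both cases $U$ has full support and satisfies the hypothesis of Lemma A.1, so the verification for layered examples applies with $\ell=1$. As $n\to\infty$, the variable $\sqrt n\,U$ converges in law to a standard normal, and $\mathbb EU^2=O(1/n)$. All estimates below are uniform over $e^{-t/n}\le\gamma<1$.

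Put $c=n/(n+\lambda)$ and $\omega=\sqrt{c(1-c)}$, and let $U^*$ be the maximum of $K$ independent copies of $U$. By Equation 3,

$$Z_\pm=\gamma(\pm c+\omega U^*).$$

Lemma A.1(a) gives $\mathbb E|F_b(z)/z|^{-1/2}\le2K(c\gamma)^{-1/2}$ for all $b\ge0$. This proves (ii). Writing $\chi_\pm=\mathbb E\log|Z_\pm|$, which is finite, it also shows that $\chi_-\ge-O(1)$.

*Growth from positive values.* Let $\xi=\omega U^*-(1-c)$, so that $Z_+=\gamma(1+\xi)$. Then $n\xi$ has bounded second moments and converges in law to $\sqrt\lambda\,G^*-\lambda$, where $G^*$ is the maximum of $K$ independent standard normals. Hence

$$n\,\mathbb E\xi\to\sqrt\lambda\,e_K-\lambda,\qquad\mathbb E\xi^2=O(n^{-2}).$$

The event $F=\{\xi<-1/2\}$ has probability $O(n^{-2})$. Outside $F$ we have $\log(1+\xi)\ge\xi-\xi^2$, and on $F$ we have $\xi-\xi^2<0$. Using Lemma A.1(c) on $F$,

$$\mathbb E\log|1+\xi|\ge\mathbb E[\xi-\xi^2]-O(n^{-2}\log n).$$

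Since $\log\gamma\ge-t/n$, it follows that

$$\chi_+\ge\frac{\sqrt\lambda\,e_K-\lambda-t-o(1)}n.\tag{10}$$

*Changes of sign.* Let $\varepsilon=\mathbb P(\omega U>c)>0$. Chebyshev's inequality gives $\varepsilon=O(n^{-2})$. Moreover, $\mathbb P(Z_+<0)=\varepsilon^K$ and $\mathbb P(Z_->0)\ge\varepsilon$.

Choose $h=(\chi_--1)/\mathbb P(Z_->0)$. The second expression in Equation 6 then equals $1$. The first equals

$$\chi_++(\chi_--1)\frac{\mathbb P(Z_+<0)}{\mathbb P(Z_->0)}\ge\chi_+-O(\varepsilon^{K-1})\geq\chi_+-O(n^{-2}).$$

By Equation 10 this is positive for large $n$, and Lemma A.2 gives divergence.

*Convergence of the Laplace EBO.* For a standard normal $G$ and $p\ge2$, Gaussian hypercontractivity [17] gives

$$\|m+uG\|_{L^p}^2\le m^2+(p-1)u^2.$$

Taking $u=\Delta\tau/\sqrt{\nu_x+1}$ shows that Equation 5 holds for the Laplace EBO whenever $2\le p\le\nu_x+2$. The rest of the proof of Theorem 4.3 is unchanged. The choice $p=n+\nu_0+2>\max(2,\Lambda)$ then gives $\rho<1$. □
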